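# Flat Minima Without a Computable Limit: Undecidable Implicit Bias in Wide Tensor Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

Explaining which functions flat minima select is a central problem in the theory of overparameterized learning. In the factorization models analyzed so far, the answer is an explicit complexity measure, such as a nuclear norm, that does not depend on the width. We ask whether an effective description of this kind must exist, and prove that it need not. Our model is the tensor ring of order three, with flatness measured by the trace of the Hessian. From any Turing machine we construct a finite training set and a test input. At large width, all nearly flattest models predict a positive value on that input if the machine halts, and a negative value otherwise. Consequently, no computable function of the sample size bounds the width at which predictions settle. We also show that no algorithm approximates the limiting minimal sharpness of $m$ samples within a factor $(\log m)^c$, for some $c>0$. The proofs combine dimension-free rigidity estimates for flat solutions with $\mathrm{MIP}^*=\mathrm{RE}$. Polynomial width suffices if the ring is replaced by a tree, or if flatness is replaced by weight decay.

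## 1 Introduction

An overparameterized model fits its data in many ways, and training noise favors the flat ones. For stochastic gradient descent with label noise, the relevant measure of sharpness is the trace of the Hessian (Blanc et al., 2020; Li et al., 2022). To explain generalization, one needs to translate this preference among parameters into a preference among functions.

Such translations have been found one architecture at a time. Simon et al. (2026) list two general questions as open directions: whether trained networks minimize a precise notion of functional complexity, and whether finite networks are properly understood as approximations of infinite ones. We study the following precise versions for flatness.

1. Can the predictions of the flattest sufficiently wide models be computed from the training data?
2. Is the minimal sharpness captured, up to constant factors, by some computable complexity measure?

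Neither question restricts running time. At any fixed width, both are decidable for polynomial models by quantifier elimination, so any obstruction must come from overparameterization.

In this work, we answer both questions negatively. The counterexample is the tensor ring of order three (Zhao et al., 2016), which embeds three symbols as matrices and outputs the trace of their product.

### 1.1 Background: Explicit vs. Inexpressible Implicit Bias

**Explicit Descriptions.** For matrix sensing, minimal Hessian trace is approximately governed by the nuclear norm, at depth two (Ding et al., 2024) and at larger depth (Gatmiry et al., 2023). Vardhan et al. (2026) characterize flattest interpolants of homogeneous networks for multi-index data. For weight decay in deep homogeneous networks, the optimum is reached at a width quadratic in the sample size (Jacot et al., 2022).

**Impossibility Results.** The bias of gradient descent can escape every norm (Razin & Cohen, 2020), and even every nontrivial function of the parameters (Vardi & Shamir, 2021). Those theorems restrict the form of a description. We exclude every algorithm, even though the parameter-space regularizer is given. Other noncomputability results concern set-theoretic independence (Ben-David et al., 2019), real inputs known only approximately (Colbrook et al., 2022), or tensor networks with unboundedly many sites (Kliesch et al., 2014). Our instances are finite lists of rational labels on three sites.

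**Flatness and Algebra.** Huh (2025) observed that a sensitivity penalty drives this model toward unitary group representations. Huh, Horesh & Jeong (2025) proved this for complete operation tables, using a matrix AM–GM inequality and its equality case. We use their inequality and their synchronizing change of basis. Their quantitative gap comes from compactness in a fixed dimension, whereas we need, and prove, estimates that are uniform in the width.

### 1.2 Our Contributions

- **Dimension-Free Rigidity (Section 3):** Nearly flattest triples of matrices obey approximate orthogonal identities, with constants independent of the width. Every model of bounded sharpness is close to a bounded linear combination of unitary models.

- **Undecidable Predictions (Section 4):** Determining the sign predicted by the flattest wide models is as hard as the halting problem. This persists under a fixed tolerance in both training error and sharpness.

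- **No Computable Complexity Measure (Section 5):** It is undecidable whether the limiting sharpness of $m$ samples is at most $3$ or at least $(\log m)^c$.

- **Computable Counterparts (Section 6):** Polynomial width suffices for flatness on every tree tensor network, and for weight decay on the ring.

## 2 Theoretical Framework

### 2.1 Modeling Framework

**Notations.** For $d\times d$ matrices, let $\operatorname{tr}X=\frac1d\operatorname{Trace}X$, $\|X\|_p=(\operatorname{tr}|X|^p)^{1/p}$ and $\|X\|=\|X\|_2$. We write $\|X\|_F$ for the unnormalized Frobenius norm. Hölder's inequality gives $\|YZ\|\le\|Y\|_4\|Z\|_4$ and $|\operatorname{tr}XYZ|\le\|X\|\|Y\|_4\|Z\|_4$. Constants in $O(\cdot)$ are absolute, and $\omega=e^{2\pi i/3}$.

**Tensor Ring.** An input is a triple $(a,b,c)$ of symbols. A model $\Theta$ of width $d$ has *cores* $A_a,B_b,C_c\in\mathbb R^{d\times d}$ and predicts
$$f(a,b,c)=\operatorname{tr}(A_aB_bC_c).$$
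A training set $\mathcal D$ is a list of $m$ inputs with rational labels $y\in[-1,1]$. An input may be repeated, always with the same label.

**Sharpness.** Put $S(X,Y,Z)=\|XY\|^2+\|YZ\|^2+\|ZX\|^2$ and
$$\mathcal L(\Theta)=\mathbb E_{\mathcal D}(f-y)^2,\qquad \mathcal H(\Theta)=\mathbb E_{\mathcal D}\,S(A_a,B_b,C_c)=d\,\mathbb E_{\mathcal D}\|\nabla_\Theta f\|_F^2 .$$
At an interpolant, $\operatorname{Trace}\nabla^2\mathcal L=2\mathcal H/d$. Using the unnormalized trace in $f$ would only rescale the cores, and would select the same functions at each width.

### 2.2 Formal Definitions

**Definition 1 (Flatness Cost).** Let $\mathcal H_d(\mathcal D)$ be the infimum of $\mathcal H$ over interpolants of width $d$, and let $\mathcal H_\infty(\mathcal D)=\inf_d\mathcal H_d(\mathcal D)$.

**Definition 2 (Nearly Flattest Model).** A model of width $d$ is *$\eta$-flat* if $\mathcal L\le\eta^2$ and $\mathcal H\le(1+\eta)\mathcal H_d$.

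This includes the flattest interpolants, and the minimizers of $\mathcal L+\lambda\mathcal H$ whenever $0<\lambda\mathcal H_d\le\eta^2$.

**Proposition 1 (Existence of the Wide Limit).** *For $d\ge n$,*
$$\mathcal H_d\le\Big(\frac{d}{n\lfloor d/n\rfloor}\Big)^{1/3}\mathcal H_n. \tag{1}$$
*Hence $\mathcal H_d\to\mathcal H_\infty<\infty$.*

*Proof.* Take $\lfloor d/n\rfloor$ diagonal copies of a model and pad with zeros. Multiply every core by the factor in (1). This preserves $f$ and multiplies $\mathcal H$ by that factor. An interpolant of width $m$ exists, since each distinct training input can be given its own diagonal coordinate. ∎

### 2.3 Matrix Colorings and Games

A *matrix coloring* of a graph assigns to each vertex a unitary $V_x\in\mathbb C^{n\times n}$ with $V_x^3=I$. Write $V_x=\sum_{a=0}^2\omega^aP^x_a$ for its spectral decomposition. The *conflict* of two such matrices is
$$\operatorname{conf}(V_x,V_y)=\operatorname{Re}\operatorname{tr}(V_x^*V_y)+\tfrac12=\tfrac32\sum_a\operatorname{tr}(P_a^xP_a^y)\ \ge0. \tag{2}$$

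We import two results. The first is the constant-gap 3-coloring form of $\mathrm{MIP}^*=\mathrm{RE}$.

**Fact A** (Ji et al., 2020; Culf & Mastel, 2024). *There are a constant $\gamma>0$ and an algorithm that maps each Turing machine $M$ to a finite loopless multigraph, with edge list $E_M$, such that:*

- *if $M$ halts, some matrix coloring has zero conflict on every edge;*
- *otherwise, every matrix coloring, in every dimension, has average conflict at least $\gamma$ over $E_M$.*

In a *projection game*, two players receive a random pair of questions $(x,e)$, which determines a map $p$. They win if their answers $a,b$ satisfy $a=p(b)$. In Schmidt form, the entangled value is
$$\operatorname{val}=\sup\ \mathbb E_{x,e}\sum_b\operatorname{Trace}\big(\psi P^x_{p(b)}\psi Q^e_b\big).$$
The supremum ranges over finite matrices $\psi\succeq0$ with $\|\psi\|_F=1$, and over positive semidefinite families with $\sum_aP_a^x=\sum_bQ_b^e=I$. By Naimark dilation, these families may be taken to be projections.

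**Fact B** (Dinur, Steurer & Vidick, 2015). *For every $\epsilon>0$ there is $\alpha>0$ such that, if a projection game has value at most $1-\epsilon$, its $r$-fold parallel repetition has value at most $e^{-\alpha r}$ for all $r\ge1$.*

## 3 Midpoint Factorization and Dimension-Free Rigidity

Sharpness controls products of adjacent cores, but it does not bound the cores themselves. We therefore rewrite the model in terms of pairs.

Fix a singular value decomposition $X=L_XD_XR_X^\top$ of each core, and define
$$X^\circ=L_XR_X^\top,\qquad O_{XY}=R_X^\top L_Y,\qquad K_{XY}=D_X^{1/2}O_{XY}D_Y^{1/2}.$$
The orthogonal matrix $X^\circ$ depends only on the core, so it is shared by all samples that use that core. Put $v(X,Y)=\|XY-X^\circ Y^\circ\|$.

**Lemma 2 (Midpoint Factorization).** *We have*
$$\operatorname{tr}XYZ=\operatorname{tr}(K_{XY}K_{YZ}K_{ZX}),\qquad X^\circ Y^\circ Z^\circ=L_X\,O_{XY}O_{YZ}O_{ZX}\,L_X^\top .$$
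*For each pair, writing $K=K_{XY}$, $O=O_{XY}$ and $v=v(X,Y)$,*
$$\|K\|_4^4\le\|XY\|^2,\qquad\|K-O\|\le v,\qquad2\|K\|^2=1+\|XY\|^2-v^2. \tag{3}$$

*Proof.* The first two identities follow by substitution. With $P=D_XOD_YO^\top$, we have $\|K\|_4^4=\operatorname{tr}P^2\le\|P\|^2=\|XY\|^2$.

Draw $(i,j)$ with probability $O_{ij}^2/d$, and set $\xi=(D_X)_{ii}(D_Y)_{jj}$. Then
$$\|K\|^2=\mathbb E\xi,\quad\|XY\|^2=\mathbb E\xi^2,\quad v^2=\mathbb E(\xi-1)^2,\quad\|K-O\|^2=\mathbb E(\sqrt\xi-1)^2 .$$
The remaining claims follow, since $|\sqrt\xi-1|\le|\xi-1|$. ∎

Define the *defect* of a triple by
$$\Delta=S(X,Y,Z)-4\operatorname{tr}XYZ+1.$$
The bound $\Delta\ge0$ is the tangent form of the inequality $S\ge3|\operatorname{tr}XYZ|^{4/3}$ of Huh et al. (2025). The next lemma makes its equality case stable.

**Lemma 3 (Dimension-Free Stability).**

1. *We have $\Delta\ge0$. Each of $v(X,Y),v(Y,Z),v(Z,X)$ is at most $\sqrt\Delta$, and $\|X^\circ Y^\circ Z^\circ-I\|\le5\sqrt\Delta$.*
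2. *For any triple whose three values of $v$ are at most $\delta$,*
$$|\operatorname{tr}XYZ-\operatorname{tr}X^\circ Y^\circ Z^\circ|\le3\delta(1+\delta).$$

*Proof.* Index the three pairs by $1,2,3$, and write $S=S_1+S_2+S_3$ accordingly. By (3), $2\|K_2K_3\|^2\le S_2+S_3$. Hence
$$4\operatorname{tr}XYZ=2\|K_1\|^2+2\|K_2K_3\|^2-2\|K_1^\top-K_2K_3\|^2\le1+S-v_1^2-2\|K_1^\top-K_2K_3\|^2 .$$
Thus $\Delta\ge v_1^2+2\|K_1^\top-K_2K_3\|^2$, and likewise after cyclic shifts.

Put $E_i=K_i-O_i$ and $N=O_1^\top-O_2O_3$. Then
$$N=(K_1^\top-K_2K_3)-E_1^\top+E_2O_3+O_2E_3+E_2E_3 .$$
Each of the first four terms has norm at most $\sqrt\Delta$. Since $N$ has operator norm at most $2$, we also have $|\operatorname{tr}N^\top E_2E_3|\le2\Delta$. Taking the inner product with $N$ gives $\|N\|^2\le4\sqrt\Delta\|N\|+2\Delta$. Therefore $\|X^\circ Y^\circ Z^\circ-I\|=\|N\|\le5\sqrt\Delta$.

For part 2, replace $K_i$ by $O_i$ one factor at a time. Each replacement changes the trace by at most $\delta(1+\delta)$, because $\|E_i\|\le\delta$ and $\|K_j\|_4^2\le\sqrt{S_j}\le1+\delta$. ∎

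Part 2 also controls unseen inputs. It only requires that each of the three pairs occur in some training triple of small defect.

Far from equality, one orthogonal matrix per core no longer describes the model. We then use the unitary family $X^{[s]}=L_XD_X^{is}R_X^\top$, defined for invertible $X$ and real $s$.

**Lemma 4 (Unitary Expansion).** *For each $T\ge1$ there is a complex measure $\mu_T$ on $\mathbb R^3$, of total variation $O(e^{3T})$, such that all invertible $X,Y,Z$ of any size satisfy*
$$\Big|\operatorname{tr}XYZ-\int\operatorname{tr}\big(X^{[s_1]}Y^{[s_2]}Z^{[s_3]}\big)\,d\mu_T(s)\Big|\le13\,e^{-T/2}(1+S).$$

*Proof.* We truncate with a Schur multiplier. Let $\tau(t)=\max(0,1-|t|)$ and $\chi(t)=2\tau(t/2T)-\tau(t/T)$. Then $0\le\chi\le1$, with $\chi=1$ on $[-T,T]$ and $\chi=0$ outside $[-2T,2T]$. For a pair $(X,Y)$, put
$$t_{ij}=\log\big((D_X)_{ii}(D_Y)_{jj}\big),\qquad K'_{ij}=\chi(t_{ij})K_{ij}.$$

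The function $\tau$ is the Fourier transform of a probability measure. So $K'$ is a signed mixture, of total mass at most $3$, of the matrices $D_X^{iu}KD_Y^{iu}$. This gives $\|K'\|_4\le3S^{1/4}$. With $\xi$ as in the proof of Lemma 2,
$$\|K-K'\|^2\le\mathbb E\big[\xi\,\mathbf 1_{|\log\xi|>T}\big]\le e^{-T}(1+S).$$
Replacing the three midpoints in turn therefore changes the trace by at most $(1+3+9)e^{-T/2}(1+S)$.

Now $K'_{ij}=\phi(t_{ij})O_{ij}$, where $\phi(t)=e^{t/2}\chi(t)$. Write $\phi(t)=\int\hat\phi(u)e^{iut}du$. Cauchy–Schwarz and Plancherel give $\int|\hat\phi|=O(\|\phi\|_{L^2}+\|\phi'\|_{L^2})=O(e^T)$. Finally,
$$\operatorname{tr}K'_1K'_2K'_3=\int\hat\phi(u_1)\hat\phi(u_2)\hat\phi(u_3)\operatorname{tr}\big(X^{[u_3+u_1]}Y^{[u_1+u_2]}Z^{[u_2+u_3]}\big)\,du ,$$
which defines $\mu_T$. ∎

## 4 Undecidable Predictions and Unbounded Transition Widths

We build a training set with two competing explanations. The first always exists at width two. The second is flatter, and exists only if $M$ halts.

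**Construction.** Take the graph of Fact A and orient its edges. Let
$$\Gamma=\big\langle z,\ u_x\ (x\text{ a vertex})\ \big|\ z^3=u_x^3=1,\ zu_x=u_xz\big\rangle .$$
This is the direct product of $\mathbb Z_3$ with a free product of copies of $\mathbb Z_3$, so its multiplication is computable. For an edge $e=(x,y)$, define the 16-element set
$$\Lambda_e=\langle u_x,z\rangle\cup\langle u_y,z\rangle\cup\{u_y^{-1}u_x\}.$$
The symbols are finitely many elements of $\Gamma$ and one extra symbol $*$. Fix a rational $\kappa\in(0,1/4]$. The training set $\mathcal D_M$ has three parts, each uniform over the listed choices. Repetition realizes the stated fractions.

| Part | Inputs | Label | Fraction |
|---|---|---|---|
| Product | $(g,h,gh)$, for $e\in E_M$ and $g,h\in\Lambda_e$ | $1$ | $1-\kappa-\kappa^2$ |
| Switch | $(1,1,*)$ and $(z,1,*)$ | $1$ | $\kappa$ |
| Edge | $(u_y,z,u_x)$, for $(x,y)\in E_M$ | $-1/2$ | $\kappa^2$ |

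The test input is $q=(z,1,1)$, which does not occur in training.

**Lemma 5 (Two Interpolants).** *We always have $\mathcal H_2\le3+6\kappa$. If $M$ halts, then $\mathcal H_n\le3$ for some $n$.*

*Proof.* Given an orthogonal representation $\rho$ of $\Gamma$, set $A_g=B_g=\rho(g)$ and $C_g=\rho(g)^\top$. This fits the product samples, and gives $S=3$ on the product and edge samples.

For the first claim, let $J$ be the planar rotation by $2\pi/3$. Take $\rho(u_x)=I$, $\rho(z)=J$ and $C_*=-2J$. Since $\operatorname{tr}J=\operatorname{tr}J^2=-1/2$, all labels are fitted. Both switch samples have $S=9$.

For the second, take a coloring without conflict. Set $\rho(u_x)=V_x$ and $\rho(z)=C_*=I$, viewing complex matrices as real matrices of twice the size. The normalized trace becomes its real part, so (2) shows that the edge labels are fitted. ∎

To analyze arbitrary models, we use a standard rounding step, proved in Appendix A.

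**Lemma 6 (Rounding).** *If $X$ has operator norm at most one, there is a unitary $V$ with $V^3=I$ and $\|X-V\|\le8\|X^3-I\|^{1/2}$. For unitary $X$, the bound improves to $\|X^3-I\|$. If $X$ is block diagonal, $V$ can be chosen with the same blocks.*

**Lemma 7 (Sharpness Determines the Prediction).** *Let a model of any width satisfy $\mathcal L\le\kappa^4$.*

1. *If $\mathcal H\le3+7\kappa^2$, then $f(q)=1+O(\kappa^{1/2})$.*
2. *If $\mathcal H\le3+7\kappa$ and $M$ does not halt, then $f(q)=-\frac12+O(\kappa^{1/4})$.*

*Proof.* **Small defects.** The samples with label $1$ have mass $1-\kappa^2$, and $\Delta=S-3-4(f-1)$. Hence
$$\mathbb E_{\mathcal D}[\Delta\,\mathbf 1_{y=1}]\le\mathcal H-3(1-\kappa^2)+4\sqrt{\mathcal L}\le\mathcal H-3+7\kappa^2=:\zeta^2. \tag{4}$$
Let $\delta_e^2$ be the largest defect among the 256 product samples of the edge $e$. Then $\mathbb E_e\delta_e^2\le512\zeta^2$. In both cases $\zeta^2=O(\kappa)$.

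**Synchronization.** Set $U_g=(A_1^\circ)^\top A_g^\circ$, so that $U_1=I$. For $g\in\Lambda_e$, apply Lemma 3(1) to the samples $(g,1,g)$ and $(1,g,g)$. This gives
$$\|(C_g^\circ)^\top-A_1^\circ U_gB_1^\circ\|\le5\delta_e,\qquad\|B_g^\circ-U_gB_1^\circ\|\le10\delta_e .$$
For $g,h,k\in\Lambda_e$, it follows that
$$\big\|(A_1^\circ)^\top A_g^\circ B_h^\circ C_k^\circ A_1^\circ-U_gU_hU_k^\top\big\|\le15\delta_e. \tag{5}$$
Together with Lemma 3(1) for the sample $(g,h,gh)$, this yields
$$\|U_gU_h-U_{gh}\|\le20\delta_e\qquad\text{whenever }g,h,gh\in\Lambda_e. \tag{6}$$

**Predictions.** The three pairs of the edge input $(u_y,z,u_x)$ occur in the product samples
$$(u_y,z,u_yz),\qquad(u_xz^{-1},z,u_x),\qquad(u_y,u_y^{-1}u_x,u_x).$$
Those of $q$ occur in $(z,1,z)$, $(1,1,1)$ and $(z,z^{-1},1)$. By Lemma 3 and (5), every edge satisfies
$$\begin{aligned}f(u_y,z,u_x)&=\operatorname{tr}(U_{u_y}U_zU_{u_x}^\top)+O(\delta_e+\delta_e^2),\\ f(q)&=\operatorname{tr}U_z+O(\delta_e+\delta_e^2).\end{aligned} \tag{7}$$
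Choosing the edge with the smallest $\delta_e$ gives $f(q)=\operatorname{tr}U_z+O(\kappa^{1/2})$.

**Part 1.** Here $\zeta^2\le14\kappa^2$, so (4) bounds both switch defects by $28\kappa$. Thus $A_1^\circ B_1^\circ C_*^\circ$ and $A_z^\circ B_1^\circ C_*^\circ$ are both within $O(\kappa^{1/2})$ of $I$. Hence $\|U_z-I\|=O(\kappa^{1/2})$.

**Part 2.** Use Lemma 6 to round $U_z$ to a unitary $W$ with $W^3=I$. For each vertex, define
$$X_x=\frac13\sum_{j=0}^2W^jU_{u_x}W^{-j}.$$
This contraction commutes with $W$. Round it, within the eigenspaces of $W$, to a unitary $V_x$ with $V_x^3=I$. None of these choices depends on an edge.

Let $e$ be any edge at $x$. By (6), the matrices $U_z^3-I$, $U_{u_x}^3-I$ and $U_{u_x}U_z-U_zU_{u_x}$ have norm $O(\delta_e)$. Consequently,
$$\|W-U_z\|=O(\delta_e),\qquad\|X_x-U_{u_x}\|=O(\delta_e),\qquad\|V_x-X_x\|=O(\delta_e^{1/2}).$$
Combining these bounds with (7) gives
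$$\operatorname{conf}(V_x,V_yW)\le\big|f(u_y,z,u_x)+\tfrac12\big|+O(\delta_e^{1/2}+\delta_e^2).$$
The first term has average at most $\sqrt{\mathcal L}/\kappa\le\kappa$. So the average of the left side is $O(\kappa^{1/4})$.

The left side is a dimension-weighted average of conflicts over the three eigenspaces of $W$, and each is nonnegative by (2). Let $\pi$ be the fraction of dimensions on which $W=I$. If $\pi>0$, the restrictions of the $V_x$ to that eigenspace form a matrix coloring, and Fact A bounds its average conflict below by $\gamma$. Thus $\pi\gamma=O(\kappa^{1/4})$. Since $\gamma$ is absolute,
$$f(q)=\operatorname{Re}\operatorname{tr}W+O(\kappa^{1/2})=-\tfrac12+\tfrac32\pi+O(\kappa^{1/2})=-\tfrac12+O(\kappa^{1/4}).\qquad∎$$

**Theorem 8 (Undecidable Predictions).** *For every $\epsilon>0$ there are a rational $\eta>0$, a width $d_0$, and an algorithm that maps each Turing machine $M$ to a training set and an unseen input $q$, with the following properties.*

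1. *If $M$ halts, every $\eta$-flat model of sufficiently large width has $|f(q)-1|\le\epsilon$.*
2. *If $M$ does not halt, every $\eta$-flat model of width at least $d_0$ has $|f(q)+\frac12|\le\epsilon$.*

*The constants $\eta$ and $d_0$ do not depend on $M$.*

*Proof.* Choose $\kappa$ small enough that both errors in Lemma 7 are at most $\epsilon$. Put $\eta=\kappa^2$ and $d_0=1+\lceil1/\eta\rceil$. Every $\eta$-flat model has $\mathcal L\le\kappa^4$.

For $d\ge d_0$, Lemma 5 and (1) give $\mathcal H\le(1+\eta)^{4/3}(3+6\kappa)$, which is at most $3+7\kappa$ for small $\kappa$. If $M$ halts, they give $\mathcal H\le3(1+\eta)^{4/3}\le3+7\kappa^2$ for all large $d$. Lemma 7 now proves both claims. ∎

**Corollary 9 (No Computable Transition Width).** *Take $\epsilon=1/4$ in Theorem 8. For every computable function $\Phi$, there are a training set, of some size $m$, and an input $q$ such that:*

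- *all $\eta$-flat models of width $d_0\le d\le\Phi(m)$ have $f(q)\le-1/4$;*
- *all sufficiently wide $\eta$-flat models have $f(q)\ge3/4$.*

*Proof.* Consider the statement that some $\eta$-flat model for $\mathcal D_M$, of width between $d_0$ and $\Phi(m)$, has $f(q)>-1/4$. It is a first-order sentence over the reals, and is therefore decidable. It is false whenever $M$ does not halt. If it were true for every halting $M$, it would decide the halting problem. So it is false for some halting $M$, whose training set has both properties. ∎

## 5 Beyond Near-Optimality: No Computable Complexity Measure

Section 4 exploits a small difference in sharpness. That leaves open whether an explicit measure could describe the flatness cost up to a larger constant. We exclude this by amplifying the gap.

**Coloring Game.** In the projection game $\mathcal G_M$, the referee draws an edge of $E_M$ and a uniform endpoint. The first player colors that endpoint. The second receives the edge and gives its endpoints two distinct colors. They win if they agree on the chosen endpoint.

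**Lemma 10 (Soundness of the Coloring Game).** *There is an absolute $\alpha>0$ such that, if $M$ does not halt, $\operatorname{val}(\mathcal G_M^{\otimes r})\le e^{-\alpha r}$ for all $r\ge1$.*

*Proof Sketch.* A nearly perfect strategy can be restricted to a spectral subspace of $\psi$ and rounded to a coloring of small conflict. This is the technique of Connes (1976), as applied to games by Vidick (2022). Fact A then bounds the value away from one, and Fact B applies. Appendix A gives the full proof. ∎

**Construction.** We turn the long-code test of Håstad (2001) into a training set. In $\mathcal G_M^{\otimes r}$, the answer sets $\mathcal A$ and $\mathcal B$ have sizes $3^r$ and $6^r$. Draw questions $(x,e)$, with projection $p:\mathcal B\to\mathcal A$. Independently draw:

- uniform functions $F:\mathcal A\to\{\pm1\}$ and $G:\mathcal B\to\{\pm1\}$;
- a function $\nu:\mathcal B\to\{\pm1\}$ whose values are independent with mean $1/2$;
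- a uniform sign $\sigma$.

Set $G'=\sigma\,\nu\,G\cdot(F\circ p)$. The sample has input and label
$$\big((x,F),(e,G),(e,G')\big),\qquad y=6^{-r}\sum_{b\in\mathcal B}F(p(b))\,G(b)\,G'(b).$$
The label is a function of the input, and $\mathbb E[\sigma y]=1/2$. List all equally likely outcomes, using four for each value of $\nu$. This gives a training set $\mathcal D_{M,r}$ of size
$$m=2\,(2|E_M|)^r\,2^{3^r}8^{6^r}. \tag{8}$$

The next lemma is Håstad's Fourier decoding with matrix coefficients. Taller & Vidick (2025) give a related analysis for entangled provers.

**Lemma 11 (Unitary Models Have Small Correlation).** *Every assignment of complex unitary cores satisfies $|\mathbb E[\sigma f]|\le\operatorname{val}(\mathcal G_M^{\otimes r})^{1/2}$.*

*Proof.* Fix $(x,e)$. Expand the three cores as functions of $F,G,G'$ in the Fourier basis, with coefficients $\hat A_I$, $\hat B_J$, $\hat C_J$ indexed by subsets of $\mathcal A$, $\mathcal B$, $\mathcal B$. By Parseval, each of
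$$\sum_I\hat A_I^*\hat A_I,\qquad\sum_J\hat B_J\hat B_J^*,\qquad\sum_J\hat C_J^*\hat C_J$$
is the identity matrix. Let $p_2(J)$ be the set of answers with an odd number of preimages in $J$. It is nonempty when $|J|$ is odd. Averaging over $F,G,\nu,\sigma$ gives
$$\mathbb E[\sigma f]=\mathbb E_{x,e}\sum_{|J|\text{ odd}}2^{-|J|}\operatorname{tr}\big(\hat A_{p_2(J)}\hat B_J\hat C_J\big).$$
By Cauchy–Schwarz and $4^{-|J|}\le1/|J|$,
$$|\mathbb E[\sigma f]|^2\le\mathbb E_{x,e}\sum_{|J|\text{ odd}}\frac1{|J|}\operatorname{tr}\big(\hat A_{p_2(J)}^*\hat A_{p_2(J)}\,\hat B_J\hat B_J^*\big). \tag{9}$$

Now play the game with $\psi$ proportional to the identity. The first player measures $\{\hat A_I^*\hat A_I\}$, which depends only on $x$. The second measures $\{\hat B_J\hat B_J^*\}$, which depends only on $e$. Each answers with a uniform element of the observed set, or arbitrarily if it is empty. When $|J|$ is odd and $I=p_2(J)$, they win with probability at least $1/|J|$. So (9) is at most the value of the game. ∎

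**Theorem 12 (Inapproximability of the Flatness Cost).** *There are a constant $c>0$ and an algorithm that, given a Turing machine $M$ and an integer $m_0$, outputs a training set of size $m\ge m_0$ with*
$$\mathcal H_\infty\le3\quad\text{if }M\text{ halts},\qquad\mathcal H_\infty\ge(\log m)^c\quad\text{otherwise}.$$
*In particular, no computable function of the training set approximates $\mathcal H_\infty$ within a constant factor, or within $(\log m)^{c/3}$ for all large $m$.*

*Proof.* We output $\mathcal D_{M,r}$ for a large $r$, chosen below.

*Suppose $M$ halts.* Take a coloring without conflict, so that $P_a^xP_a^y=0$ on every edge. The projections at adjacent vertices commute, as observed by Ji (2013). Indeed, let $a\ne a'$. Then $P^x_aP^y_bP^x_{a'}$ vanishes when $b\in\{a,a'\}$, and it vanishes for the third color because its sum over $b$ is zero.

Replace the coloring by the direct sum of its six color permutations. On each edge, the projections $P_a^xP_b^y$ with $a\ne b$ now all have normalized trace $1/6$. Taking $r$-fold tensor products gives projective measurements $P^x$ and $Q^e$ for the repeated game, with
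$$P_a^x=\sum_{p(b)=a}Q_b^e,\qquad\operatorname{tr}Q_b^e=6^{-r}.$$
Set $A_{(x,F)}=\sum_aF(a)P_a^x$ and $B_{(e,G)}=C_{(e,G)}=\sum_bG(b)Q_b^e$. These unitary cores reproduce every label. Their real forms give an interpolant with $\mathcal H=3$.

*Suppose $M$ does not halt.* Apply Lemma 4 to each sample. The measure $\mu_T$ is the same for all samples, and for each fixed $s$ the transformed cores form a unitary model. Lemmas 10 and 11 therefore give
$$|\mathbb E[\sigma f]|\le13e^{-T/2}(1+\mathcal H)+O\big(e^{3T-\alpha r/2}\big).$$
This holds for invertible cores, and by continuity for all cores. At an interpolant, the left side is $1/2$. Take $T=\alpha r/12$. Once $r$ exceeds an absolute constant, the last term is at most $1/4$, and every interpolant satisfies
$$\mathcal H\ge\tfrac1{52}e^{\alpha r/24}-1\ge e^{\alpha r/25}.$$

By (8), we can also compute an $r$ this large for which $m\ge m_0$ and $\log m\le7^r$. The theorem follows with $c=\alpha/(25\log7)$. ∎

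## 6 Computable Counterparts: Trees and Weight Decay

The obstruction needs both the loop in the architecture and the flatness objective. The following statements are proved in Appendix A.

A *tree tensor network* has one core for each vertex and each symbol at that vertex, with one index for each incident edge. Its output is the contraction of the cores selected by the input. Matrix factorizations, tensor trains and hierarchical Tucker models are examples.

**Proposition 13 (Trees).** *Fix $m$ training inputs and one test input. Every tree tensor network can be reduced to width at most $2m+2$ without changing its output or its parameter-gradient norm on any of these inputs.*

For trees, both questions of Section 1 thus reduce to a single known width, where they are decidable.

**Proposition 14 (Weight Decay).** *Consider the ring with unnormalized trace, and let $\mathcal N$ be the sum of the squared Frobenius norms of its cores. Some interpolant has $\mathcal N\le3m$. For $\epsilon\in(0,1)$, any interpolant with $\mathcal N\le6m$ can be replaced by an interpolant of width $\operatorname{poly}(m,1/\epsilon)$, increasing $\mathcal N$ by at most $\epsilon$ and changing every prediction by at most $\epsilon$.*

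In particular, the limiting minimal norm is computable to any accuracy.

## 7 Conclusion

The implicit bias of flatness need not have an effective description. For tensor rings, the minimal sharpness converges as the width grows, yet no algorithm approximates its limit within any constant factor. No algorithm determines the predictions of the flattest wide models either, even when they all agree in sign. Weight decay confines a model to polynomially many significant directions. Flatness instead uses all available dimensions, and a finite training set can then constrain matrices of arbitrary size.

**Broader ML Implications.** A theory that assigns a computable complexity measure to flat minima must restrict the architecture or the data. Corollary 9 also limits extrapolation from small models. On a fixed training set, a prediction can remain stable across any computably prescribed range of widths and then reverse.

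**Limitations and Future Work.** Our training sets are worst-case constructions, and we have not optimized the constants. The theorems concern global near-minimizers, and do not assert that a gradient method reaches them. The negative results are proved for the ring of order three and for the Hessian trace. Longer rings, networks with several loops, and the largest Hessian eigenvalue remain open.

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 6: Rounding

If $|\lambda|=1$, its distance to each of the two farther cube roots of unity is at least one. Its distance to the nearest is therefore at most $|\lambda^3-1|$. Rounding eigenvalues proves the claim for unitary $X$.

For a contraction, put $\delta=\|X^3-I\|\le2$, and let $U$ be a unitary polar factor of $X$. Then
$$\|X-U\|^2=\operatorname{tr}(I-|X|)^2\le1-\|X\|^2\le1-\|X^3\|^2\le2\delta .$$
Hence $\|U^3-I\|\le\delta+3\sqrt{2\delta}$. Rounding $U$ gives total error at most $\delta+4\sqrt{2\delta}\le8\sqrt\delta$. Both operations can be performed within diagonal blocks. ∎

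### A.2 Proof of Lemma 10: Soundness of the Coloring Game

Take a projective strategy for $\mathcal G_M$ that loses with probability $\epsilon$. Let $b(x)$ be the color that the answer $b$ gives to the endpoint $x$, and define
$$V_x=\sum_a\omega^aP_a^x,\qquad W_{e,x}=\sum_b\omega^{b(x)}Q_b^e,\qquad\theta_{e,x}=\|V_x\psi-\psi W_{e,x}\|_F .$$
The blocks $P_a^x\psi Q_b^e$ are orthogonal, and their squared Frobenius norms are the answer probabilities. Hence $\mathbb E\,\theta_{e,x}^2=3\epsilon$.

For $e=(x,y)$, put $N_e=I+V_x^*V_y+V_y^*V_x$. The same expression in $W_{e,x},W_{e,y}$ vanishes, because the second player uses distinct colors. Moving the factors across $\psi$ one at a time gives
$$\|N_e\psi\|_F\le2\theta_{e,x}+2\theta_{e,y}. \tag{10}$$

The form $(V,W)\mapsto\operatorname{Trace}(\psi V^*\psi W)$ is positive semidefinite. It is at most one on $(W,W)$ for unitary $W$, and its real part at $(V_x,W_{e,x})$ is $1-\theta_{e,x}^2/2$. Cauchy–Schwarz gives $\operatorname{Trace}(\psi V_x^*\psi V_x)\ge1-\theta_{e,x}^2$. Equivalently,
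$$\|V_x\psi V_x^*-\psi\|_F^2\le2\theta_{e,x}^2. \tag{11}$$

Let $\lambda_i\ge0$ be the eigenvalues of $\psi$, and let $\Pi_t$ project onto the eigenvectors with $\lambda_i^2>t$. Then $\int_0^\infty\Pi_t\,dt=\psi^2$. In this eigenbasis, Cauchy–Schwarz shows that every unitary $V$ satisfies
$$\int_0^\infty\|V\Pi_t-\Pi_tV\|_F^2\,dt=\sum_{i,j}|\lambda_i^2-\lambda_j^2||V_{ij}|^2\le2\|V\psi-\psi V\|_F .$$
Together with (10) and (11), this gives
$$\int_0^\infty\mathbb E_{e,x}\big[\|V_x\Pi_t-\Pi_tV_x\|_F^2+\|N_e\Pi_t\|_F^2\big]dt=O(\epsilon^{1/2}).$$
Since $\int_0^\infty\operatorname{Trace}\Pi_t\,dt=1$, there is a nonzero $\Pi=\Pi_t$ for which the integrand is $O(\epsilon^{1/2})\operatorname{Trace}\Pi$.

Let $X_x=\Pi V_x\Pi$, acting on the range of $\Pi$, and normalize norms on that range. Commuting $\Pi$ past the $V_x$ shows that
$$\mathbb E\|X_x^3-I\|^2=O(\epsilon^{1/2}),\qquad\mathbb E\|I+X_x^*X_y+X_y^*X_x\|^2=O(\epsilon^{1/2}).$$
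Lemma 6 rounds the $X_x$ to a matrix coloring $V'_x$ with $\mathbb E\|X_x-V'_x\|=O(\epsilon^{1/8})$. Its average conflict is
$$\tfrac12\,\mathbb E\operatorname{tr}\big(I+V_x'^*V_y'+V_y'^*V_x'\big)=O(\epsilon^{1/8}).$$
By Fact A, this is at least $\gamma$. So $\epsilon$ is bounded below by an absolute constant, and Fact B completes the proof. ∎

### A.3 Proof of Proposition 13: Trees

Fix an input and cut an edge. Contracting each side gives two vectors, which we call the messages on that edge. Over all $m+1$ inputs, the messages on an edge span a subspace of dimension at most $2m+2$. Restrict every core to these subspaces.

Suppose that all messages entering a vertex, except along one edge, are unchanged. The new message along that edge is the orthogonal projection of the old one, which already lies in the retained subspace. By induction on the size of the subtree behind a message, all messages are unchanged.

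The output is the inner product of the two messages on any edge. The gradient with respect to a selected core is the tensor product of its incoming messages, and the gradients of the other cores vanish. Outputs and gradient norms are therefore preserved. ∎

### A.4 Proof of Proposition 14: Weight Decay

To add a value $t$ at a single input, append a diagonal coordinate on which its three cores equal $t^{1/3}$ and all other cores vanish. This changes no other prediction and costs $3|t|^{2/3}$. Doing so for every distinct training input gives an interpolant with $\mathcal N\le3m$.

Now take an interpolant with $\mathcal N\le6m$. Let $\Pi_A$ project onto the top $k$ eigenvectors of $\sum_aA_aA_a^\top$, and define $\Pi_B,\Pi_C$ likewise. Each of $(I-\Pi_A)A_a$, $(I-\Pi_B)B_b$ and $(I-\Pi_C)C_c$ has operator norm at most $\sqrt{\mathcal N/k}$.

The cores $\Pi_AA_a\Pi_B$, $\Pi_BB_b\Pi_C$ and $\Pi_CC_c\Pi_A$ form a model of width at most $k$ and no larger norm. Inserting the three projections in turn changes each prediction by at most $\delta=3\mathcal N^{3/2}/\sqrt k$. At most $m$ further coordinates restore the training labels, at cost at most $3m\delta^{2/3}$. A choice of $k$ polynomial in $m$ and $1/\epsilon$ makes both quantities at most $\epsilon$. ∎
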